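\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\RLCV}{\mathcal{RLCV}}
\newcommand{\ALCV}{\mathcal{ALCV}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Least Cores of Influence Games, Adversarial Covering and Circular Colorings:\\ Optimal Hardness under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an influence cooperative game, a coalition earns a profit only when its influence spread reaches a threshold. Chen, Shan, Sun and Zhang proved that the relative least-core value of such a game is NP-hard to compute, and asked for an approximation algorithm. They observed that the case in which all targets must be reached contains \emph{adversarial} versions of set cover and vertex cover.

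If every target is reachable from at most $k$ players, the relative least-core value lies between $0$ and $1-1/k$. Assuming the Unique Games Conjecture, we prove for all fixed $k\ge2$ and $\eps>0$ that it is NP-hard, under deterministic Turing reductions, to distinguish value at most $\eps$ from value at least $1-1/k-\eps$, even when all targets must be reached. So, under the conjecture and $\mathrm{P}\ne\mathrm{NP}$, the trivial factor $k$ is optimal for the value of adversarial set cover with frequency $k$.

In our unstable games, the players can be placed on a circle so that the $k$ players reaching any target nearly form a regular $k$-gon. Hence, with the same assumption and type of reduction, it is NP-hard to distinguish graphs homomorphic to any fixed odd cycle from graphs with no independent set of density $\eps$. This gives a conditional proof of the Brakensiek--Guruswami conjecture on promise graph homomorphism.
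\end{abstract}

\section{Introduction}
Influential users of a social network can sell their joint reach to an advertiser. Their audiences overlap, so a part of the group can often deliver what the whole group delivers. Chen, Shan, Sun and Zhang \cite{CSSZ} studied the stability of such a group through cooperative games with truncated submodular profit functions.

The following scenario is a basic case of their model. An advertiser pays a fixed fee for reaching every member of an audience, and each member follows $k$ of the influential users. Any subgroup that reaches the whole audience could take the contract for itself. The group therefore wants to divide the fee so that the worst-paid such subgroup receives as much as possible. This is the \emph{adversarial weighted set cover} problem of \cite[Remark 1]{CSSZ}, and for $k=2$ it is \emph{adversarial weighted vertex cover}. Paying the users in proportion to their numbers of followers gives each such subgroup at least $1/k$ of the fee. We ask whether an efficient algorithm can recognize the instances in which much more is possible.

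\textbf{Solution Concepts in Cooperative Games.}
A cooperative game $\Gamma$ has a player set $V$ and a profit function $f:2^V\to\mathbb{R}_{\ge0}$. An \emph{allocation} is a vector $x\in\mathbb{R}_{\ge0}^V$ with $x(V)=f(V)$, where $x(S)=\sum_{i\in S}x_i$. Two quantities measure how far the game is from having an allocation that satisfies all coalitions.

\begin{definition}
The \emph{relative least-core value} $\RLCV(\Gamma)$ is the least $r\ge0$ for which some allocation has $x(S)\ge(1-r)f(S)$ for all $S\subseteq V$.
\end{definition}

\begin{definition}
The \emph{absolute least-core value} $\ALCV(\Gamma)$ is the least $r\ge0$ for which some allocation has $x(S)\ge f(S)-r$ for all $S\subseteq V$.
\end{definition}

\textbf{Contributions.}
Our hardness theorems assume the Unique Games Conjecture (UGC) \cite{Khot} and use deterministic Turing reductions. A proof of the conjecture has been announced in \cite{UGT}. We use only its statement.

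We first show that, when each target follows $k$ players and all targets must be reached, it is NP-hard to tell the two ends of the trivial range $0\le\RLCV\le1-1/k$ apart (Theorem \ref{thm:rlcv}). The best approximation factor for the value of adversarial set cover with frequency $k$ is therefore $k$, unless $\mathrm{P}=\mathrm{NP}$. Next, we obtain the corresponding optimal additive bound for $\ALCV$ (Theorem \ref{thm:alcv}). Both results follow from a stronger one, in which instability is witnessed by an arrangement of \emph{all} players on a circle (Theorem \ref{thm:main}). Finally, this witness gives hardness of coloring with perfect completeness (Theorem \ref{thm:color}).

The obstacle is the imperfect completeness of unique games. The usual reductions to vertex cover leave a small part of the instance uncontrolled, and in the adversarial problem the whole budget may be placed on that part. We remove the obstacle in three steps. We transform the unique game so that its violated constraints have small \emph{spectral norm}. We then build a sparse instance in which errors make up a small fraction of every relevant cycle. Lastly we repair all errors at once by rotating the players along the circle, with angles given by shortest-path distances.

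\textbf{Related Work.}
Chen et al.\ \cite{CSSZ} prove that $\RLCV$ is NP-hard to compute exactly, and that under the UGC $\ALCV$ is hard to approximate within $1.139$. Schulz and Uhan \cite{SU} approximate least cores without a threshold, and Elkind et al.\ \cite{EGGW} do so for weighted voting games. By linear programming duality, adversarial covering amounts to packing covers fractionally. For packing covers with unbounded frequency, see \cite{FHKS}.

Minimum vertex cover in $k$-uniform hypergraphs is hard within $k-\eps$ under the UGC \cite{KR,BK}, but the obstacle above prevents a direct transfer. The best earlier bounds that we know for the adversarial value come from coloring. Guruswami and Lee \cite{GL} give the factor $k/2-\eps$ for even $k\ge4$. The recently announced hardness of finding large independent sets in $3$-colorable graphs \cite{O3} gives $3/2-\eps$ for $k=2$. Brakensiek and Guruswami \cite{BGquest} obtain part (ii) of Theorem \ref{thm:color}, and hence the factor $k-1-\eps$, from their V Label Cover Conjecture. Braverman, Khot, Lifshitz and Minzer \cite{BKLM} turn dictatorship tests into hardness with perfect completeness under the Rich $2$-to-$1$ Conjecture, which strengthens the UGC. Both of these conjectures postulate perfect completeness. For graphs homomorphic to a fixed odd cycle, coloring is known to be NP-hard with three colors \cite{KOWZ} and with four colors \cite{AFOTW}.

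Several of our ingredients are borrowed. The long-code step follows \cite{DMR,BK} and rests on a theorem of Mossel \cite{Mossel}. We reduce degrees with the zig-zag product \cite{RVW}. Deleting short cycles from a random sparse graph goes back to Erd\H{o}s \cite{Erdos}, and deriving a coloring from a condition on cycles goes back to Minty \cite{Minty}.

\section{Model and Problems}
\subsection{Influence Cooperative Games}
Let $\sigma$ be monotone and submodular, with $\sigma(\emptyset)=0<\sigma(V)$, and let $0\le\eta\le\sigma(V)$. A coalition $S$ is \emph{successful} if $\sigma(S)\ge\eta$. In the game $(V,\sigma,\eta)$, a successful coalition has profit $\sigma(S)$ and any other has profit $0$. In an \emph{influence cooperative game}, $\sigma(S)$ is the expected number of targets activated by $S$ in the independent cascade model \cite{KKT}.

Let $H=(V,E)$ be a $k$-uniform hypergraph with $E\neq\emptyset$. Create one target for each edge, with arcs of probability $1$ from its $k$ vertices, and set $\eta=\sigma(V)=|E|$. We call the resulting game $\Gamma_H$. Its successful coalitions are the vertex covers of $H$. Their complements are the \emph{independent sets}, which contain no edge.

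\subsection{Computational Problems on the Coreness}
The \emph{adversarial cover value} of $H$ is
\[
\adv(H)=\max_{w\ge0,\ w(V)=1}\ \min_{S\text{ a vertex cover}}w(S).
\]
This is adversarial set cover in which every element lies in $k$ sets. For a graph it equals $1-1/\chi_f(H)$, where $\chi_f$ is the fractional chromatic number. Every successful coalition of $\Gamma_H$ has profit $\sigma(V)$, so
\begin{equation}\label{eq:values}
\RLCV(\Gamma_H)=\frac{\ALCV(\Gamma_H)}{\sigma(V)}=1-\adv(H).
\end{equation}

\begin{definition}
$H$ is \emph{$\eps$-circular} if there is a map $\theta:V\to\mathbb{R}/\Z$ with the following property. Every edge has an ordering $v_1,\dots,v_k$ and a point $\phi\in\mathbb{R}/\Z$ such that $\theta(v_i)$ is within distance $\eps$ of $\phi+i/k$ for all $i$.
\end{definition}

In our theorems, \emph{NP-hard to distinguish} means that a deterministic polynomial-time algorithm maps each 3SAT formula to a list of instances. If the formula is satisfiable, some instance on the list is of the first kind. Otherwise all of them are of the second kind. A polynomial-time algorithm separating the two kinds then implies $\mathrm{P}=\mathrm{NP}$.

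\subsection{Unique Games}
A \emph{unique game} $\Phi$ consists of vertices, a label set $[R]$ and a multiset of \emph{darts} $e=(u,v,\pi)$, where $\pi$ is a permutation of $[R]$. An involution pairs each dart with a \emph{reverse} $\bar e=(v,u,\pi^{-1})$. The same number of darts leaves every vertex, and this number is the \emph{degree}.

A labeling $a$ \emph{violates} $(u,v,\pi)$ if $a(v)\ne\pi(a(u))$. The set $\viol(a)$ of violated darts is closed under reversal. We let $\val(\Phi)$ be the largest fraction of darts with $a'(v)=\pi(a(u))$, over all \emph{pairs} of labelings $a,a'$. For a set $F$ of darts, $A_F(u,v)$ is the number of darts of $F$ from $u$ to $v$ divided by the degree. Taking all darts gives the random walk matrix $A$. The norm $\|\cdot\|$ of a matrix is its spectral norm.

We use the UGC in this form: for every $\eps_0>0$ there is an $R$ such that 3SAT reduces (many-one) to distinguishing games with $R$ labels in which some labeling violates at most an $\eps_0$ fraction of the darts from those with $\val(\Phi)\le\eps_0$. It follows from the standard biregular bipartite form \cite{Khot,KR} by keeping one side and taking the walks of length two as darts.

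\section{Computing Relative Least-Core Value}\label{sec:rlcv}
\subsection{Hardness of RLCV}
We start with the upper bound, which ignores the threshold.

\begin{lemma}\label{lem:trivial}
Let $\Gamma$ be an influence cooperative game in which each target is reachable from at most $k$ players. Then $\RLCV(\Gamma)\le1-1/k$ and $\ALCV(\Gamma)\le(1-1/k)\sigma(V)$.
\end{lemma}
\begin{proof}
Counting target by target gives $\sum_i\sigma(\{i\})\le k\sigma(V)$. So the allocation proportional to $\sigma(\{i\})$ has $x_i\ge\sigma(\{i\})/k$. By submodularity, $x(S)\ge\sigma(S)/k$ for all $S$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume the UGC, and fix $k\ge2$ and $\eps\in(0,1)$. For $k$-uniform hypergraphs $H=(V,E)$, it is NP-hard to distinguish the cases
\begin{itemize}
\item[(i)] $H$ is $\eps$-circular;
\item[(ii)] every independent set of $H$ has fewer than $\eps|V|$ vertices.
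\end{itemize}
This holds with the maximum degree bounded in terms of $k$ and $\eps$.
\end{theorem}

Before proving it, we derive its consequence for the least core.

\begin{theorem}\label{thm:rlcv}
Assume the UGC, and fix $k\ge2$ and a sufficiently small $\eps>0$. For $k$-uniform $H$, it is NP-hard to distinguish the cases
\begin{itemize}
\item[(i)] $\RLCV(\Gamma_H)\ge1-1/k-\eps$, and $\Gamma_H$ has $k-1$ pairwise disjoint successful coalitions;
\item[(ii)] $\RLCV(\Gamma_H)\le\eps$.
\end{itemize}
Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\adv(H)$ within a constant factor smaller than $k$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with $\eps/2$. Suppose that $H$ is $(\eps/2)$-circular, and take a closed arc of length $1/k+\eps$. For every $\phi$, the middle part of the arc, of length $1/k$, contains one of the points $\phi+i/k$. So the players on the arc form a vertex cover. Under any weighting of total $1$, a uniformly random such arc has expected weight $1/k+\eps$. Thus $\adv(H)\le1/k+\eps$. If $1/k+\eps<1/(k-1)$, the circle contains $k-1$ disjoint such arcs.

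In the second case, uniform weights give $\adv(H)\ge1-\eps$. Now use (\ref{eq:values}).
\end{proof}

\begin{remark}
The factor $k$ is attained by always answering $1/k$. Also, $k-1$ disjoint coalitions cannot be replaced by $k$ against case (ii) of Theorem \ref{thm:main}, when $\eps\le1/2$ and $\mathrm{P}\ne\mathrm{NP}$. If $k$ disjoint covers exist, the system $\sum_{v\in e}y_v=0$ $(e\in E)$ has a solution with no zero entry: take $k-1$ on one cover and $-1$ elsewhere. Gaussian elimination decides whether such a solution exists, and its signs split $V$ into two independent sets.
\end{remark}

\subsection{The Reduction}\label{sec:reduction}
We prove Theorem \ref{thm:main} through Lemmas \ref{lem:spread}--\ref{lem:repair}. The proofs of Lemmas \ref{lem:spread}, \ref{lem:long} and \ref{lem:seeds} are in the appendix.

A \emph{$\zeta$-expander} is a regular multigraph whose walk matrix is within $\zeta$ in norm of the averaging matrix. For every $\zeta>0$ there is a degree, depending only on $\zeta$, for which $\zeta$-expanders of every size can be built in polynomial time. (Add loops to the graphs of \cite[Lemma 2.1]{Dinur} and take a power.)

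\textbf{Step 1: spreading the violations.}

\begin{lemma}\label{lem:spread}
For every $\lambda\in(0,1)$ there are $\eps_0>0$, integers $t,\Delta$, and a polynomial-time map from unique games $\Phi$ to unique games $\Psi$ of degree $\Delta$ with $t$ times as many labels, such that:
\begin{itemize}
\item[(a)] if a labeling of $\Phi$ violates at most an $\eps_0$ fraction of the darts, then $\Psi$ has a labeling $a$ with $\|A_{\viol(a)}\|\le\lambda$;
\item[(b)] if $\val(\Phi)\le\eps_0$, then $\val(\Psi)\le\lambda$;
\item[(c)] the walk matrix of $\Psi$ satisfies $A^s(v,v)\le\lambda^s+2N^{-1/4}$ for all $v$ and $s\ge1$, where $N$ is the number of vertices of $\Psi$.
\end{itemize}
Moreover, $N$ can be made larger than any prescribed constant.
\end{lemma}

\textbf{Step 2: long codes on a circle.}
Fix $k$ and $\eps$, and let $q\ge2/\eps$ be a multiple of $k$. Let $\Psi$ have label set $[R]$, and put $W=V(\Psi)\times\Z_q^R$. A \emph{tuple} is specified by a vertex $u$, darts $e_i=(u,v_i,\pi_i)$ for $i\in[k]$, a vector $z\in\Z_q^R$, and vectors $\xi^i,\tilde\xi^i\in\{0,1\}^R$ for $i\in[k]$. Darts may repeat, and different specifications count as different tuples. The $i$-th \emph{entry} of the tuple is
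\[
w_i=(v_i,\ y^i\circ\pi_i^{-1})\in W,\qquad\text{where}\quad y^i=z+\frac{iq}{k}\mathbf{1}+\xi^i-\tilde\xi^i .
\]

\begin{lemma}\label{lem:long}
There are $c,\lambda_1\in(0,1)$, depending only on $k,\eps,q$, with the following property. If $\val(\Psi)\le\lambda_1$, then every subset of $W$ of density at least $\eps/2$ contains all entries of at least a $c$ fraction of the tuples.
\end{lemma}

\textbf{Step 3: sparsification.}
A \emph{port} is a pair $(T,i)$ of a tuple and an index in $[k]$. Let $\nu$ be the number of ports, so that there are $\nu/k$ tuples. The \emph{cloud} of $w\in W$ consists of the ports $(T,i)$ such that $w$ is the $i$-th entry of $T$. In a random tuple, $v_i$ is uniform, and $y^i\circ\pi_i^{-1}$ is uniform and independent of the darts. So all clouds have the same size $D=k\Delta^k4^{kR}$.

Fix a $\zeta$-expander on $[D]$ with $\zeta^2=c\eps/(6k)$, and let $d$ be its degree. Set
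\[
\gamma=\eps/2,\qquad K=120dk,\qquad L=\Big\lfloor\frac{\log N}{8\log K}\Big\rfloor .
\]
It is essential that $d$ and $K$ do not depend on $\lambda$, $R$ or $D$.

A \emph{numbering} $\omega$ chooses a bijection from each cloud to $[D]$. It defines a graph $X_\omega$ on the ports, with two types of edges. The \emph{cloud edges} form the copy of the expander that $\omega$ places on each cloud. The \emph{links} join every two ports of the same tuple.

Paths have distinct vertices, and their length is the number of edges. A path is \emph{reduced} if no two consecutive edges are links. A \emph{short circuit} is a reduced path of length $\ell$, with $1\le\ell\le L$, that has both ends in one cloud and contains at least $\gamma\ell/2$ links. For every short circuit of $X_\omega$, we discard the tuple of its first link. We call $\omega$ \emph{admissible} if at most a $c/3$ fraction of the tuples is discarded.

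The hypergraph $H_\omega$ has the ports as vertices. For each surviving tuple $T$, it has all edges $\{p_1,\dots,p_k\}$ such that $p_i$ is joined to $(T,i)$ by a cloud edge. A link inside a cloud is itself a short circuit, so the ports of a surviving tuple lie in distinct clouds. Thus $H_\omega$ is $k$-uniform. Its maximum degree is at most $d^k$. Since $X_\omega$ has bounded degree and $L=O(\log N)$, we can list the short circuits and build $H_\omega$ in polynomial time.

\begin{lemma}\label{lem:sound}
If $\val(\Psi)\le\lambda_1$ and $\omega$ is admissible, then every set $S$ of at least $\eps\nu$ ports contains an edge of $H_\omega$.
\end{lemma}
\begin{proof}
Call a cloud \emph{dense} if $S$ has density at least $\eps/2$ in it. At least an $\eps/2$ fraction of the clouds is dense. By Lemma \ref{lem:long}, at least a $c$ fraction of the tuples has all its ports in dense clouds.

Consider a cloud in which $S$ has density $\alpha\ge\eps/2$. The fraction of a port's cloud edges that lead into $S$ has mean $\alpha$ and variance at most $\zeta^2\alpha$. So it is zero for at most a $\zeta^2/\alpha\le2\zeta^2/\eps$ fraction of the cloud. Such ports belong to at most a $2k\zeta^2/\eps=c/3$ fraction of all tuples, and at most another $c/3$ fraction is discarded. Hence some surviving tuple has a cloud neighbor in $S$ at each of its ports.
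\end{proof}

Given a labeling $a$ of $\Psi$, call the port $(T,i)$ \emph{bad} if $a$ violates the dart $e_i$ of $T$. A link is \emph{bad} if one of its ends is bad. A \emph{heavy path} is a reduced path of length $L$ with at least $\gamma L/2$ bad links.

\begin{lemma}\label{lem:seeds}
Let $\Psi$ be given by Lemma \ref{lem:spread} with $\lambda^{\gamma/2}\le cK^{-20}$, and let $N$ be sufficiently large in terms of the constants above. In polynomial time we can construct a nonempty list of admissible numberings with the following property. For every labeling $a$ with $\|A_{\viol(a)}\|\le\lambda$, the list contains an $\omega$ such that $X_\omega$ has no heavy path.
\end{lemma}

\textbf{Step 4: repairing the errors.} This step is used only in the analysis.

\begin{lemma}\label{lem:repair}
If $X_\omega$ has no heavy path with respect to some labeling $a$, then $H_\omega$ is $\eps$-circular.
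\end{lemma}
\begin{proof}
For a port $p$ in the cloud of $(v,x)$, put $\theta_0(p)=x_{a(v)}/q\in\mathbb{R}/\Z$. For a tuple $T$, put $\phi_T=z_{a(u)}/q$. If $p=(T,i)$ is not bad, then $\theta_0(p)=y^i_{a(u)}/q$ is within $1/q$ of $\phi_T+i/k$, and we set $o(p)=0$. If $p$ is bad, choose a real number $o(p)\in[-\frac12,\frac12]$ with $\theta_0(p)+o(p)=\phi_T+i/k$ modulo $1$.

Remove the links of discarded tuples from $X_\omega$. Give each cloud edge the cost $\gamma$ in both directions. Give a link traversed from $p$ to $p'$ the cost $o(p')-o(p)$. This cost is at least $-1$, and it is $0$ unless the link is bad.

We claim that no closed walk has negative cost. Otherwise take one with the least number $\ell$ of edges. It repeats no vertex. Since surviving links join distinct clouds, $\ell\ge3$. Two consecutive links belong to one tuple and could be replaced by a single link of the same total cost, so they do not occur. Hence the cycle has at least $\ell/2$ cloud edges, and therefore more than $\gamma\ell/2$ bad links.

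If $\ell\le L$, deleting one cloud edge of the cycle leaves a short circuit. Its first link has been removed, which is a contradiction. If $\ell>L$, the $\ell$ subpaths of length $L$ contain on average more than $\gamma L/2$ bad links, so one of them is heavy. This proves the claim.

Let $g(p)$ be the least cost of a walk ending at $p$, which is finite by the claim. Along any edge from $p$ to $p'$, the difference $g(p')-g(p)$ is at most the cost. Using both directions, we get $|g(p')-g(p)|\le\gamma$ on cloud edges and $g(p')-g(p)=o(p')-o(p)$ on surviving links. So $g-o$ takes a single value $g_T$ on the ports of a surviving tuple $T$.

Put $\theta=\theta_0+g$ modulo $1$. Then $\theta(T,i)$ is within $1/q$ of $\phi_T+g_T+i/k$. Since $\theta_0$ is constant on clouds, each cloud neighbor of $(T,i)$ is placed within $1/q+\gamma\le\eps$ of the same point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
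From $k$ and $\eps$, determine $q,c,\lambda_1,d,K$ in this order. Choose $\lambda\le\lambda_1$ with $\lambda^{\gamma/2}\le cK^{-20}$, and take $\eps_0$ from Lemma \ref{lem:spread}. The UGC maps a formula to a game $\Phi$ with gap parameter $\eps_0$ and a constant number of labels. Construct $\Psi$ with $N$ sufficiently large, and output $H_\omega$ for every $\omega$ on the list of Lemma \ref{lem:seeds}.

If the formula is satisfiable, Lemmas \ref{lem:spread}(a), \ref{lem:seeds} and \ref{lem:repair} show that some $H_\omega$ is $\eps$-circular. Otherwise, Lemmas \ref{lem:spread}(b) and \ref{lem:sound} show that every $H_\omega$ satisfies (ii).
\end{proof}

\section{Computing Absolute Least-Core Value}
By Lemma \ref{lem:trivial}, the number $(1-1/k)\sigma(V)$ is always an upper estimate of $\ALCV(\Gamma_H)$. Its additive error cannot be reduced, even if a multiplicative error is allowed as well.

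\begin{theorem}\label{thm:alcv}
Assume the UGC and $\mathrm{P}\ne\mathrm{NP}$, and fix $k\ge2$, $C\ge1$ and $\delta>0$. No polynomial-time algorithm computes, for every $k$-uniform $H$, a number $r$ with
\[
\ALCV(\Gamma_H)\le r\le C\cdot\ALCV(\Gamma_H)+(1-1/k-\delta)\,\sigma(V).
\]
\end{theorem}
\begin{proof}
Use Theorem \ref{thm:rlcv} with $\eps<\delta/(C+1)$, together with (\ref{eq:values}). In case (i), $r/\sigma(V)\ge1-1/k-\eps$. In case (ii), $r/\sigma(V)\le C\eps+1-1/k-\delta$, which is smaller.
\end{proof}

\begin{remark}
At $\eta=\sigma(V)$, Lemma 4 and Theorem 6 of \cite{CSSZ} assert an arbitrarily small additive error in polynomial time, which conflicts with Theorem \ref{thm:alcv}. The dynamic program in their proof uses one marginal contribution for each player, regardless of the coalition being extended. This is valid for additive $\sigma$, as in \cite{EGGW}, but not for submodular $\sigma$ in general. The UGC is not needed to see the conflict: for graphs $\ALCV(\Gamma_H)=|E|/\chi_f(H)$, and $\chi_f$ is NP-hard to approximate within any constant \cite{LY}.
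\end{remark}

\section{Consequences for Coloring}
Brakensiek and Guruswami \cite{BGpcsp} conjectured that, for all non-bipartite loopless graphs $G_1,G_2$ with a homomorphism $G_1\to G_2$, it is NP-hard to distinguish graphs homomorphic to $G_1$ from graphs not homomorphic to $G_2$.

\begin{theorem}\label{thm:color}
Assume the UGC, and fix $\eps>0$. It is NP-hard to distinguish
\begin{itemize}
\item[(i)] for each fixed $r\ge1$, graphs homomorphic to the cycle $C_{2r+1}$ from graphs with no independent set of density at least $\eps$;
\item[(ii)] for each fixed $k\ge3$, $k$-uniform hypergraphs with a $(k-1)$-coloring in which every edge sees all colors from those with no independent set of density at least $\eps$.
\end{itemize}
In particular, the UGC implies the conjecture of \cite{BGpcsp}, with NP-hardness under deterministic Turing reductions.
\end{theorem}
\begin{proof}
We may decrease $\eps$. In an $\eps$-circular graph with $2\eps\le1/(4r+2)$, the positions of adjacent vertices differ modulo $1$ by a number in $[\frac{r}{2r+1},\frac{r+1}{2r+1}]$. So the values $\lfloor(2r+1)\theta(v)\rfloor$ of adjacent vertices differ by $\pm r$ modulo $2r+1$. These differences define a cycle of length $2r+1$, which gives (i). For (ii), use the $k-1$ disjoint covers from the proof of Theorem \ref{thm:rlcv} as colors, and color the remaining vertices arbitrarily.

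Finally, $G_1$ contains an odd cycle, and any graph homomorphic to $G_2$ has an independent set of density at least $1/|V(G_2)|$.
\end{proof}

\section{Conclusion and future work}
Under the UGC and $\mathrm{P}\ne\mathrm{NP}$, the bounds that ignore the threshold are the best efficiently computable ones, in the worst case, for influence games with at most $k$ players per target. This already holds for the adversarial covering problems of \cite{CSSZ}. Our reduction outputs a list of instances, and we do not know how to replace it by a deterministic many-one reduction. The repair step uses the rotations of the circle, and it would be interesting to find other constraints that permit such a repair.

\appendix
\section{Appendix of Section \ref{sec:rlcv}}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Choose $t$ with $2\sqrt{7/t}\le\lambda/2$, and put
\[
m=t^2,\qquad\eps_0=t^{-1}(1+t^2)^{-2^m-1}.
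\]
We first build a game $\Psi_0$ satisfying (a) and (b) with $\lambda/2$. We then reduce its degree.

\textbf{The game $\Psi_0$.}
A vertex is a pair $(\mathbf u,\rho)$, where $\mathbf u\in V(\Phi)^t$ and $\rho\in\{0,\dots,2^m-1\}$ is written with $m$ bits. A label is a pair $(j,b)$, where $j\in[t]$ and $b$ is a label of $\Phi$. A dart leaving $(\mathbf u,\rho)$ is specified by
\begin{itemize}
\item a \emph{free index} $i\in[t]$ and an arbitrary vertex $v_i$ of $\Phi$;
\item a dart $(u_j,v_j,\pi_j)$ of $\Phi$ for every $j\ne i$;
\item one of the $m$ bit positions.
\end{itemize}
It ends at $(\mathbf v,\rho')$, where $\rho'$ is $\rho$ with that bit flipped. Its permutation is $(j,b)\mapsto(j,\pi_j(b))$, where $\pi_i$ is the identity. Its reverse uses the same index and bit, the vertex $u_i$, and the reversed darts.

\textbf{Soundness of $\Psi_0$.}
Let $\val(\Phi)\le\eps_0$. Fix two labelings of $\Psi_0$ and take a random dart, with label $(j,b)$ at its tail and $(j',b')$ at its head. The free index is independent of the tail, so $j=i$ has probability $1/t$. Now fix $l\in[t]$, and condition on $i\ne l$ and on everything except the $l$-th dart. Then $b$ is a function of $u_l$ and $b'$ is a function of $v_l$. So $b'=\pi_l(b)$ has probability at most $\eps_0$. Therefore $\val(\Psi_0)\le1/t+t\eps_0\le2/t\le\lambda/2$.

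\textbf{Completeness of $\Psi_0$.}
Let $a_0$ violate at most an $\eps_0$ fraction of the darts of $\Phi$. Let $Z_0$ be the set of vertices at which more than a $1/t^2$ fraction of the outgoing darts is violated. Obtain $Z_{s+1}$ from $Z_s$ by adding every vertex at which more than a $1/t^2$ fraction of the outgoing darts ends in $Z_s$. By regularity, $Z_0$ has density at most $t^2\eps_0$, and $|Z_{s+1}|\le(1+t^2)|Z_s|$. So $Z_{2^m}$ has density at most $1/t$.

Let $h(u)$ be the number of $s\in\{0,\dots,2^m-1\}$ with $u\notin Z_s$. Call the index $j$ \emph{active} at $(\mathbf u,\rho)$ if $u_j\notin Z_\rho$, or equivalently if $\rho<h(u_j)$. Label $(\mathbf u,\rho)$ by $(j,a_0(u_j))$, where the \emph{chosen index} $j$ is the least active one, or $1$ if none is active.

Let $F$ consist of the darts from $(\mathbf u,\rho)$ to $(\mathbf v,\rho')$, with free index $i$, that satisfy at least one of the following conditions.
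\begin{enumerate}
\item $i$ is the chosen index of $(\mathbf u,\rho)$.
\item $v_i\in Z_{2^m}$.
\item For some $j\ne i$, we have $u_j\notin Z_0$ and $a_0$ violates the $j$-th dart.
\item For some $j\ne i$, we have $h(v_j)\le h(u_j)-2$.
\item For some $j$ and some $s\in\{0,\dots,2^m-1\}$ with $|s-h(u_j)|\le1$, the flipped bit is the most significant bit in which $\rho$ and $s$ differ.
\end{enumerate}
Fix the tail $(\mathbf u,\rho)$. Each of conditions 1--4 holds for at most a $1/t$ fraction of the outgoing darts. For condition 4, this is because $u_j\notin Z_{h(u_j)-1}$ when $h(u_j)\ge2$, so at most a $1/t^2$ fraction of its darts ends in $Z_{h(u_j)-2}$. Condition 5 singles out at most $3t$ of the $t^2$ bits. Hence $A_F$ has row sums at most $7/t$. Its column sums are at most $1$, so $\|A_F\|\le\sqrt{7/t}$.

We claim that a dart is satisfied if neither it nor its reverse lies in $F$. By condition 2, the index $i$ is active at both ends. Let $j\ne i$. By condition 4, $|h(u_j)-h(v_j)|\le1$. Suppose that $j$ is active at exactly one end, which by symmetry we take to be the tail. Then
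\[
\rho\le h(u_j)-1\le h(v_j)\le\rho'.
\]
The numbers $\rho$ and $\rho'$ agree above the flipped bit, so $s=h(v_j)$ agrees with both of them there. In the flipped bit, $s$ differs from one of them. Thus condition 5 holds for the dart or for its reverse, a contradiction.

So the two ends have the same nonempty set of active indices, and the same chosen index $j$. By condition 1, $j\ne i$. Since $j$ is active, $u_j\notin Z_0$, and by condition 3 the $j$-th dart is satisfied. This proves the claim.

The matrix of violated darts is therefore nonnegative and entrywise at most $A_F+A_F^{\mathsf T}$. Its norm is at most $2\sqrt{7/t}\le\lambda/2$.

\textbf{The game $\Psi$.}
Repeat all darts of $\Psi_0$ equally often, so that its degree $M$ is at least its number of vertices and at least the prescribed constant. The vertices of $\Psi$ are the darts of $\Psi_0$, grouped into blocks of size $M$ by their tails. Thus $M\le N\le M^2$. Place a $(\lambda/4)$-expander on each block. A dart of $\Psi$ consists of an expander step to some $e$, the move from $e$ to $\bar e$, and another expander step. It carries the permutation of $e$. The degree $\Delta$ depends only on $\lambda$.

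Let $B$ be the matrix of an expander step, $J$ the matrix that averages each block, and $\Pi$ the permutation matrix of reversal. Then $A=B\Pi B$ and $\|B-J\|\le\lambda/4$. Consequently
\begin{equation}\label{eq:zigzag}
\|BYB-JYJ\|\le\lambda/2\qquad\text{whenever }\|Y\|\le1.
\end{equation}

For (a), give each block the label of the corresponding vertex of $\Psi_0$. The matrix of violated darts is $BYB$, where $Y$ is the restriction of $\Pi$ to the violated darts of $\Psi_0$. The matrix $JYJ$ is the tensor product of the violation matrix of $\Psi_0$ with an averaging matrix. So it has norm at most $\lambda/2$, and (\ref{eq:zigzag}) gives (a).

For (b), represent two labelings of $\Psi$ by indicator vectors $f,f'$ on vertex--label pairs. Both have squared length $N$. The satisfied fraction is $\langle f,BYBf'\rangle/N$, where $B$ now acts trivially on labels, and the permutation matrix $Y$ maps $(e,b)$ to $(\bar e,\pi_e(b))$. The number $\langle f,JYJf'\rangle/N$ is the expected satisfied fraction in $\Psi_0$ when each of the two labelings independently copies the label of a random member of each block. It is at most $\lambda/2$, and (\ref{eq:zigzag}) gives (b).

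For (c), every probability vector $f$ has $\|Jf\|_2\le M^{-1/2}$. Hence $\|Af\|_2\le\|Bf\|_2\le M^{-1/2}+(\lambda/4)\|f\|_2$. Iterating from a point mass gives $A^s(v,v)\le\lambda^s+2M^{-1/2}\le\lambda^s+2N^{-1/4}$.
\end{proof}

For $g:\Z_q^R\to[0,1]$, the influence $\Inf_b(g)$ is the expected variance of $g$ in coordinate $b$ under the uniform measure. We use the following special case of \cite[Theorem 1.14]{Mossel}. Its correlation hypotheses follow from connectivity by \cite[Lemma 2.9]{Mossel}.

\begin{fact}\label{fact:mossel}
Let $\mu$ be a distribution on $\Z_q^k$ with uniform marginals, whose support is connected under changes of a single coordinate. For every $\alpha>0$ there are $\tau,c_0\in(0,1)$ such that the following holds for all $R$. If $g:\Z_q^R\to[0,1]$ has mean at least $\alpha$ and all influences at most $\tau$, then $\E\prod_{i=1}^kg(x^i)\ge c_0$, where the columns $(x^1_b,\dots,x^k_b)$, $b\in[R]$, are independent samples from $\mu$.
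\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:long}]
Let $\mu$ be the law of $(z+iq/k+\xi_i)_{i\in[k]}$ for uniform $z\in\Z_q$ and $\xi\in\{0,1\}^k$. Its support is connected, because we can change the $\xi_i$ one at a time, and $(z,\mathbf1)$ gives the same point as $(z+1,\mathbf0)$. Take $\tau,c_0$ from Fact \ref{fact:mossel} with $\alpha=\eps/4$, and put
\[
\kappa=\cos(\pi/q),\qquad I=\frac1{1-\kappa^2},\qquad\lambda_1=\frac{\eps\tau^2}{32I},\qquad c=\frac{\eps c_0}{8}.
\]

Let $U\subseteq W$ have density at least $\eps/2$, and let $f_v(x)$ indicate that $(v,x)\in U$. Define
\[
g_v(x)=\E_{\tilde\xi\in\{0,1\}^R}f_v(x-\tilde\xi),\qquad
G_u(x)=\E_{(u,v,\pi)}\,g_v(x\circ\pi^{-1}),
\]
where the second average is over the darts leaving $u$. The fraction of tuples with all entries in $U$ is $\E_u\E\prod_iG_u(x^i)$, with columns drawn from $\mu$.

Passing from $f_v$ to $g_v$ multiplies a Fourier coefficient with support size $s$ by a number of modulus at most $\kappa^s$. Hence $\sum_b\Inf_b(g_v)\le\max_s s\kappa^{2s}\le I$. So the list $\Lambda_v=\{b:\Inf_b(g_v)\ge\tau/2\}$ has at most $2I/\tau$ elements.

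Let $\beta$ be the fraction of vertices $u$ for which $G_u$ has a coordinate of influence greater than $\tau$, and let $a(u)$ be such a coordinate. Influence is convex and at most $1$. So for such a $u$, we have $\pi(a(u))\in\Lambda_v$ for at least a $\tau/2$ fraction of the darts $(u,v,\pi)$. Choose $a'(v)$ uniformly from $\Lambda_v$, and choose all undefined labels arbitrarily. This shows that $\val(\Psi)\ge\beta\tau^2/(4I)$, so $\beta\le\eps/8$.

The mean of $G_u$, averaged over $u$, is the density of $U$. It is therefore at least $\eps/4$ for at least an $\eps/4$ fraction of the vertices. Thus Fact \ref{fact:mossel} applies to at least an $\eps/8$ fraction of the $G_u$, which gives the bound $c$.
\end{proof}

The last proof uses almost independent bits \cite{NN}, in the following form.

\begin{fact}\label{fact:nn}
Given $n$ and $j$, one can construct in time polynomial in $n$ and $2^j$ a multiset of strings in $\{0,1\}^n$ with the following property. For a random member, every event depending on at most $j$ bits has at most twice its probability under the uniform distribution.
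\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:seeds}]
\textbf{The sample space.}
Encode the bijection of each cloud by $b=\lceil\log_2D!\rceil$ bits, so that every bijection has one or two encodings. Apply Fact \ref{fact:nn} with $n=b|W|$ and $j=b(L+1)=O(\log N)$. This gives polynomially many numberings. Our list consists of the admissible ones. Let $\omega$ be a random member of the whole sample space.

A uniform bijection sends $r$ given ports of a cloud to $r$ given numbers with probability at most $(D-r)!/D!\le(\mathrm e/D)^r$. The encoding loses a factor of at most $2$ per cloud, and Fact \ref{fact:nn} loses one more. So for $\ell\le L$, any $\ell+1$ distinct ports receive given numbers under $\omega$ with probability at most $2(2\mathrm e/D)^{\ell+1}$.

\textbf{Comparison with a random walk.}
A \emph{pattern} of length $\ell$ declares each of $\ell$ steps to be a cloud step or a link step, with no two consecutive link steps. Its \emph{reference walk} starts at a uniform port. A cloud step moves to a uniform port of the same cloud. A link step moves to a uniform other port of the same tuple. If the pattern has $s$ link steps, each possible sequence of ports has probability
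\[
\nu^{-1}D^{-(\ell-s)}(k-1)^{-s}.
\]

Fix such a sequence with distinct ports, where $1\le\ell\le L$. The link steps divide it into $s+1$ segments. So at most $D^{s+1}d^{\ell-s}$ assignments of numbers make it a path of $X_\omega$ with this pattern. It is therefore such a path with probability at most $2(2\mathrm e)^{\ell+1}(d/D)^{\ell-s}$.

There are at most $2^\ell$ patterns, and $2^{\ell+1}(2\mathrm e)^{\ell+1}(dk)^\ell\le K^\ell$. Hence, for any property $\mathcal P$ of a pattern and a sequence of ports,
\begin{equation}\label{eq:count}
\E\,\#\{\text{reduced paths of length $\ell$ with }\mathcal P\}
\le\nu K^\ell\max_{\text{patterns}}\Pr[\text{the reference walk has }\mathcal P].
\end{equation}

To a link step from $(T,i)$ to $(T,i')$, associate the darts $\bar e_i$ and $e_{i'}$ of $T$, in this order. We claim that the $2s$ darts of a reference walk form a random walk in $\Psi$ with a uniform start. Just before a link step, condition on the current cloud $(v,x)$ and on the earlier darts. The current port is then uniform in that cloud, because the previous step, if any, was a cloud step. In a random tuple, the vector part of an entry is independent of the darts. So $\bar e_i$ is uniform among the darts leaving $v$, and $e_{i'}$ is uniform among the darts leaving the head of $\bar e_i$. Cloud steps do not change the vertex of $\Psi$. This proves the claim.

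\textbf{Short circuits.}
A short circuit of length $\ell$ gives a walk in $\Psi$ of length $2s\ge\gamma\ell$ that returns to its start. By (\ref{eq:count}) and Lemma \ref{lem:spread}(c), the expected number of short circuits is at most
\[
\nu\sum_{\ell=1}^LK^\ell\big(\lambda^{\gamma\ell}+2N^{-1/4}\big)
\le\nu\Big(\frac{c}{24k}+4N^{-1/8}\Big)\le\frac{c}{12}\cdot\frac{\nu}{k}.
\]
Here we used $K\lambda^\gamma\le c/(48k)$ and $K^L\le N^{1/8}$, and took $N$ large. Each short circuit discards one tuple. By Markov's inequality, $\omega$ is admissible with probability at least $3/4$. In particular, the list is nonempty.

\textbf{Heavy paths.}
Let $\|A_{\viol(a)}\|\le\lambda$. A random walk in $\Psi$ with a uniform start uses violated darts at $r$ prescribed steps with probability $N^{-1}\mathbf1^{\mathsf T}Y_1\cdots Y_{2s}\mathbf1$, where $r$ of the factors equal $A_{\viol(a)}$ and the others equal $A$. This probability is at most $\lambda^r$.

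A heavy path gives a walk with at most $2L$ darts, of which at least $\gamma L/2$ are violated. There are at most $4^L$ choices for the violated steps. By (\ref{eq:count}), the expected number of heavy paths is at most
\[
\nu K^L4^L\lambda^{\gamma L/2}\le\nu K^{-18L}\le\nu K^{18}N^{-9/4}.
\]
Since $\nu=Dq^RN$, and $D,q,R$ are constants, this is at most $1/4$ for large $N$. So with probability at least $1/2$, the numbering $\omega$ is admissible and $X_\omega$ has no heavy path.
\end{proof}

\end{document}
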